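# Exact rates in the Bahadur representation of multivariate Hodges–Lehmann estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $m$th order Hodges–Lehmann estimate is the spatial median of the averages of all $m$-element subsets of an i.i.d. sample in $\mathbb R^d$. Assuming that the observations have a density and that an average of $m$ of them has a locally bounded density, Chaudhuri (1992) bounded the remainder in its Bahadur representation by $O(\log n/n)$ for $d\ge3$ and by $o([\log n/n]^\omega)$, $\omega<1$, for $d=2$. Under the same assumption, we prove a law of the iterated logarithm for the remainder for every fixed $m$. For $d\ge 3$, its exact almost sure order is $\log\log n/n$ for every such distribution, and we find its limit points and its weak limit. For $d=2$, it is $O(\log n\log\log n/n)$, and for every $m$ some distribution attains this order. If $m\ge2$ and the density of the observations lies in $L^{m/(m-1)}$, the results for $d\ge3$ hold in the plane as well. The exponent $m/(m-1)$ cannot be lowered.

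## 1. Introduction

Hodges and Lehmann (1963) proposed to estimate a univariate location by the median of pairwise averages. Chaudhuri (1992) studied the spatial median of the averages of $m$ observations in $\mathbb R^d$, $d\ge2$. His main theorem is a representation in the sense of Bahadur (1966): the estimate is a $U$-statistic plus a remainder $R_n$. Almost surely, $R_n=O(\log n/n)$ if $d\ge3$, and $R_n=o([\log n/n]^\omega)$ for every $\omega<1$ if $d=2$. For the univariate median, Kiefer (1967) had found the exact size of the remainder. We take up the corresponding question for Chaudhuri's estimates.

Exact results are known for the spatial median, which is the case $m=1$. The work of Koltchinskii (1994), Arcones and Mason (1997) and Arcones (1998) gives, under regularity conditions, the rate $\log\log n/n$ for $d\ge3$ and the rate $(\log n)^{1/2}\log\log n/n$ for $d=2$, together with limit laws. See He and Shao (1996) for related sharp bounds. We do not claim these two rates for $m=1$ as new.

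For $m\ge2$, we know only of upper bounds. Bose (1998) extended the convexity method of Niemiro (1992) to minimizers of $U$-statistics and replaced the density condition by inverse moment conditions. The best rate given by that method is $n^{-1}(\log n\log\log n)^{1/2}$. Zhou and Serfling (2008) carried Chaudhuri's representation over to spatial $U$-quantiles. More recently, Möttönen, Nordhausen, Oja and Radojicic (2023) gave first order asymptotics for the spatial Hodges–Lehmann estimate, and Minsker and Yao (2026) studied a different extension based on half-space depth. The closest precedent for our results is univariate: Arcones (1996) showed that the remainder of a $U$-quantile can be as small as that of a differentiable functional.

We prove one law of the iterated logarithm for $R_n$ that covers all fixed $m\ge1$ and $d\ge2$, under an assumption weaker than Chaudhuri's. Under his assumption it leads to three conclusions. For $d\ge3$, the order of $R_n$ is exactly $\log\log n/n$, with an explicit constant that never vanishes. For $d=2$, the worst possible order is exactly $\log n\log\log n/n$, whatever $m$ is. Finally, when $m\ge2$ and the density of the observations is in $L^{m/(m-1)}$, the order in the plane is again exactly $\log\log n/n$. Thus, for the bivariate Hodges–Lehmann estimate with a bounded density, the known planar anomaly of the spatial median does not occur.

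## 2. Notation and definitions

Fix $d\ge2$ and $m\ge1$, and let $X_1,X_2,\dots$ be i.i.d. in $\mathbb R^d$ with density $f$. Put
$$Y_i=X_i/m,\qquad S=Y_1+\dots+Y_m,\qquad W=S-Y_1,$$
and let $h$ be the density of $S$. For an $m$-element set $\alpha\subset\{1,\dots,n\}$, let $\bar X_\alpha$ be the average of the $X_i$, $i\in\alpha$. The estimate $\hat\theta_n$ is a minimizer of $\sum_\alpha|\bar X_\alpha-\theta|$. It estimates the minimizer of $E(|S-\theta|-|S|)$, which is unique [Kemperman (1987)]. After a translation, we take this point to be $0$.

Let $U$, $P$ and $T$ be the first three derivatives of $|x|$, all set to $0$ at the origin. Thus $U(x)=x/|x|$, $P(x)=|x|^{-1}(I-U(x)U(x)^\top)$, and $T(x)$ is a symmetric three-way array, odd and homogeneous of degree $-2$ in $x$. For such an array, $T[a]$ is the matrix obtained by contraction with the vector $a$, and $T[a,b]=T[a]b$. All norms on vectors and arrays are Euclidean. We have $EU(S)=0$ and $T(x)[x]=-P(x)$. Write
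$$P_r(x)=P(x)1\{|x|>r\},\qquad T_r(x)=T(x)1\{|x|>r\}.$$

For a function $k$ on $\mathbb R^d$, define
$$\mathbb U_nk=\binom nm^{-1}\sum_\alpha k(\bar X_\alpha),\qquad \mathbb V_nk=\mathbb U_nk-Ek(S),$$
$$\pi k(x)=m\{Ek(x/m+W)-Ek(S)\}.$$
We abbreviate $\pi k(X_1)$ to $\pi k$. The matrix $D=EP(S)$ is finite and positive definite under Assumption 3.1 below. The representation under study is
$$\hat\theta_n=L_n+R_n,\qquad L_n=D^{-1}\mathbb U_nU.$$

Let $r_n=(2\log\log n/n)^{1/2}$. Let $\mathcal B$ be the set of real random variables $\phi=\phi(X_1)$ with $E\phi=0$ and $E\phi^2\le1$. Define
$$v_\phi=mD^{-1}E[\phi U(S)],\qquad Q_r(\phi)=r^{-2}D^{-1}E[(1+mr\phi)\,U(S-rv_\phi)],$$
$$\kappa(r)=\sup_{\phi\in\mathcal B}|Q_r(\phi)|.$$
The size of $\kappa(r)$ will be described by
$$\sigma(r)=(E|\pi P_r|^2)^{1/2},\qquad \tau(r)=ET_r(S),\qquad \rho(r)=1+\sigma(r)+|\tau(r)|.$$

## 3. Main results

**ASSUMPTION 3.1.** The observations are i.i.d. with a density, and at least one of the following holds:

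(a) $h$ is bounded in a neighborhood of $0$;

(b) $E|S|^{-2}<\infty$.

Chaudhuri's assumption implies (a), and (a) implies (b) when $d\ge3$.

**THEOREM 3.2.** *Under Assumption 3.1, the ratio $\{1+\kappa(r)\}/\rho(r)$ stays bounded away from $0$ and $\infty$ as $r\to0$, and almost surely*
$$\limsup_{n\to\infty}\frac{r_n^{-2}|R_n|-\kappa(r_n)}{1+\kappa(r_n)}=0.$$
*In particular, if $\liminf_{r\to0}\kappa(r)>0$, then almost surely*
$$\limsup_{n\to\infty}\frac{n|R_n|}{2\kappa(r_n)\log\log n}=1.$$

**COROLLARY 3.3.** *Under Assumption 3.1, almost surely $R_n=O(\log n\log\log n/n)$. If (b) holds, and in particular if $d\ge3$, then almost surely $R_n=O(\log\log n/n)$.*

The next theorem gives conditions under which $\kappa(r)$ has a finite positive limit. Its second case includes every bounded or square integrable planar density when $m\ge2$.

**THEOREM 3.4.** *Suppose that the observations are i.i.d. with density $f$, and that either*

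(I) *$d\ge3$ and $h$ is bounded in a neighborhood of $0$, or*

(II) *$d=2$, $m\ge2$ and $f\in L^{m/(m-1)}(\mathbb R^2)$.*

*Then Assumption 3.1 holds, $E|\pi P|^2<\infty$, and $\tau_*=\lim_{r\to0}\tau(r)$ exists. Put*
$$M(\phi)=E[\phi\,\pi P],\qquad Q(\phi)=D^{-1}\{\tfrac12\tau_*[v_\phi,v_\phi]-M(\phi)v_\phi\}.$$
*Almost surely, the sequence $nR_n/(2\log\log n)$ is bounded, its set of limit points is $Q(\mathcal B)$, and*
$$\limsup_{n\to\infty}\frac{n|R_n|}{\log\log n}=2\max_{\phi\in\mathcal B}|Q(\phi)|\in(0,\infty).$$
*Moreover, $nR_n$ converges weakly to the nondegenerate limit $D^{-1}\{\frac12\tau_*[V,V]-NV\}$, where the vector $V$ and the matrix $N$ are jointly normal with mean zero and the covariances of $(D^{-1}\pi U,\pi P)$.*

Our last result shows that neither the first bound in Corollary 3.3 nor the exponent in (II) can be improved.

**THEOREM 3.5.** *Let $d=2$ and $m\ge1$. There is a density $f$, belonging to $L^q$ for all $1\le q<m/(m-1)$ (and bounded if $m=1$), such that $h$ is bounded on $\mathbb R^2$ and, for a constant $c\in(0,\infty)$,*
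$$\limsup_{n\to\infty}\frac{n|R_n|}{\log n\,\log\log n}=c\quad\text{almost surely.}$$

## 4. Remarks and discussion

**REMARK 1.** Theorem 3.2 separates two sources of growth in the plane. The term $\sigma(r)$ measures the fluctuation of the sample Hessian and is $O((\log 1/r)^{1/2})$. The term $\tau(r)$ measures the curvature of the population equation and is $O(\log 1/r)$. Since $T$ is odd, $\tau(r)$ vanishes if $S$ is centrally symmetric, and it is bounded if $h$ is Hölder continuous at $0$. If $m=1$ and $f$ is Hölder continuous and positive at $0$, then $\sigma(r)^2$ is of exact order $\log(1/r)$. This recovers the known rate $(\log n)^{1/2}\log\log n/n$. The larger rate in Theorem 3.5 comes from a jump of $h$ at the median.

**REMARK 2.** If $d=2$ and $h$ is continuous and positive at $0$, then $E|P(S)|^2=\infty$ for every $m$. What matters for $R_n$, however, is the conditional expectation of $P(S)$ given one observation. Under (II), averaging over the other $m-1$ observations makes it square integrable.

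**REMARK 3.** In Theorem 3.4, let $f$ be spherically symmetric, and write $D=c_1I$ and $\operatorname{cov}(\pi U)=m^2c_2I$. Then $\tau_*=0$. Also, $\pi U$ is odd and $\pi P$ is even, so $V$ and $N$ are independent. Splitting $\phi$ into its odd and even parts gives
$$\limsup_{n\to\infty}\frac{n|R_n|}{\log\log n}=\frac{m\sqrt{c_2}}{c_1^2}\max_{|a|=|b|=1}\{\operatorname{var}(a^\top(\pi P)b)\}^{1/2}.$$

**REMARK 4.** The positivity of the constant in Theorem 3.4 needs an argument. Take $d=m=2$ and let $f(x)$ be proportional to $(1-|x|^2)^{-1/2}$ on the unit disc. This is the classical equilibrium charge of a conducting disc, so $E(|S|^{-1}\mid X_1)$ is constant. By radial symmetry, $\pi P=0$ and $\tau(r)=0$, and the formula for $Q$ gives zero. This density just fails to be square integrable, and it violates Assumption 3.1.

Outside cases (I) and (II), we have not proved that Assumption 3.1 forces $\liminf\kappa(r)>0$. Should that fail, Theorem 3.2 still holds, but its additive error $o(r_n^2)$ may dominate.

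## 5. Proofs of the results stated in Section 3

Assumption 3.1 is in force throughout. The numbers $r$ and $t$ are small and positive, and $C$ is a constant that may change from line to line. We use the following standard fact [Serfling (1980), Chapter 5].

**FACT 5.1.** If $E|k(S)|^2<\infty$, then $H_n=\mathbb V_nk-n^{-1}\sum_{i\le n}\pi k(X_i)$, $n\ge m$, is a reverse martingale, and $E|H_n|^2\le C_mn^{-2}E|k(S)|^2$.

Either part of Assumption 3.1 gives $\Pr(|S|\le s)\le Cs^2$ for all $s>0$. With $w_t=t/(t+|S|)$, integration by parts yields
$$Ew_t^3\le Ct^2,\qquad Ew_t^2\le Ct^2\log(1/t),\qquad E[|S|^{-1};|S|\le t]\le Ct.\tag{1}$$
Under (b), we also have $Ew_t^2\le Ct^2$ and, by dominated convergence, $Ew_t^3=o(t^2)$. Since $|P_t(S)|\le Cw_t/t$ and $|T_t(S)|\le Cw_t^2/t^2$,
$$E|P_t(S)|^2+\sigma(t)^2+|\tau(t)|\le C\log(1/t),\tag{2}$$
and the left side is bounded under (b). If $r\le t\le2r$, then $|\rho(r)-\rho(t)|\le C$, because $\Pr(r<|S|\le t)\le Cr^2$.

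**LEMMA 5.2.** *The matrices $D$ and $\operatorname{cov}(\pi U)$ are positive definite. As $t\to0$,*
$$E\{E(w_t^2\mid X_1)\}^2=o(t^2\rho(t)^2),\qquad tE|\pi P_t|^3=o(\rho(t)^3).\tag{3}$$

PROOF. By (1), $D$ is finite. Let $a\ne0$. For $x$ outside the line $\mathbb Ra$, we have $a^\top P(x)a>0$, and $s\mapsto a^\top U(x+sa)$ is strictly increasing. The first property gives $a^\top Da>0$. The second shows that $y\mapsto a^\top EU(y+W)$ is strictly increasing along almost every line parallel to $a$. Its zero set is therefore Lebesgue null, and $\operatorname{var}(a^\top\pi U)>0$.

If $m\ge2$, then $W$ has a density, so $\gamma(t)=\sup_yE\{t/(t+|y+W|)\}\to0$. By the Cauchy–Schwarz inequality,
$$\{E(w_t^2\mid X_1)\}^2\le\gamma(t)E(w_t^3\mid X_1).$$
Also $t|\pi P_t|\le C\gamma(t)$. These two bounds and (1) give (3).

If $m=1$, both $t^{-2}Ew_t^4$ and $tE|\pi P_t|^3$ are at most $Ct^{-2}Ew_t^3$. This quantity is bounded, and it tends to $0$ under (b). If (b) fails, then $\sigma(t)\to\infty$. In both cases (3) follows. □

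Put $t_n=r_{2^j}$ for $2^j\le n<2^{j+1}$, so that $r_n\le t_n\le2r_n$ for large $n$. The next lemma is a compact law of the iterated logarithm for kernels that change with $n$. Its proof uses the classical methods of exponential bounds and exponential tilting.

**LEMMA 5.3.** *Let $k_t$ be functions from $\mathbb R^d$ to a fixed Euclidean space such that*
$$t\sup|k_t|\le C,\quad E|\pi k_t|^2\le C,\quad tE|\pi k_t|^3\to0,\quad E|k_t(S)|^2\le C\log(1/t).$$
*Put $\xi_n=r_n^{-1}\mathbb V_nk_{t_n}$ and $a_n(\phi)=E[\phi\,\pi k_{t_n}]$. Then:*

(i) *almost surely, $\inf_{\phi\in\mathcal B}|\xi_n-a_n(\phi)|\to0$;*

(ii) *for each nonrandom sequence $\phi_n\in\mathcal B$, almost surely $\liminf|\xi_n-a_n(\phi_n)|=0$.*

PROOF. Apply Fact 5.1 and Doob's inequality on each block $2^j\le n<2^{j+1}$, where the kernel is fixed. The expected maximum of $r_n^{-2}|H_n|^2$ over the block is at most $Cj2^{-j}$, which is summable. We may therefore replace $\xi_n$ by $(nr_n)^{-1}\sum_{i\le n}g_{t_n}(X_i)$, where $g_t=\pi k_t$.

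Let $\Sigma_t=\operatorname{cov}(g_t)$. The set $a_n(\mathcal B)$ is the image of the unit ball under $\Sigma_{t_n}^{1/2}$. Uniformly for $r\le t$ and bounded $\lambda$, the variable $r\lambda^\top g_t$ is bounded. Taylor's formula and the third moment condition then give
$$\begin{aligned}\log E\exp(r\lambda^\top g_t)&=r^2\{\tfrac12\lambda^\top\Sigma_t\lambda+o(1)\},\\ E[g_t\exp(r\lambda^\top g_t)]&=r\{\Sigma_t\lambda+o(1)\}.\end{aligned}\tag{4}$$

(i) Fix a unit vector $e$ and $\varepsilon>0$, and let $s_t=(e^\top\Sigma_te)^{1/2}$. Cut the $j$th block into a bounded number of intervals $[n_1,n_2]$ with $n_2\le(1+\varepsilon)n_1$. On one of them, let $t=t_{n_2}$ and $b=s_t+\varepsilon$. Doob's inequality and (4), with $\lambda=e/b$ and $r=r_{n_2}$, give
$$\Pr\Big(\max_{n\le n_2}\sum_{i\le n}e^\top g_t(X_i)\ge bn_2r_{n_2}\Big)\le\exp\{-(2-s_t^2/b^2-o(1))\log\log n_2\}.$$
Since $s_t/b$ is bounded away from $1$, these probabilities are summable. Hence almost surely $e^\top\xi_n\le(1+\varepsilon)(s_{t_n}+\varepsilon)$ for large $n$.

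Use this for countably many $\varepsilon$ and a countable dense set of $e$. It follows that $\xi_n$ is bounded. Then, by equicontinuity in $e$,
$$\limsup_n\sup_{|e|=1}\{e^\top\xi_n-(e^\top\Sigma_{t_n}e)^{1/2}\}\le0.$$
The subtracted term is the support function of the convex set $a_n(\mathcal B)$, so (i) follows.

(ii) Fix $0<\varepsilon<1$ and an integer $J\ge1/\varepsilon$. Consider $n=J^l$, $l=1,2,\dots$, and write $g=g_{t_n}$ and $\Sigma=\Sigma_{t_n}$. Write $a_n(\phi_n)=\Sigma^{1/2}z$ with $|z|\le1$, and put $\lambda=(1-\varepsilon)(\Sigma^{1/2}+\varepsilon I)^{-1}z$. Then
$$|\lambda|\le1/\varepsilon,\qquad\lambda^\top\Sigma\lambda\le1-\varepsilon,\qquad|\Sigma\lambda-a_n(\phi_n)|\le C\varepsilon.$$
The events
$$A_l=\Big\{\Big|(nr_n)^{-1}\sum_{n/J<i\le n}g(X_i)-(1-J^{-1})\Sigma\lambda\Big|\le\varepsilon^2/4\Big\}$$
are independent. Tilt the law of each $X_i$, $n/J<i\le n$, by a factor proportional to $\exp\{r_n\lambda^\top g(X_i)\}$. The tilted variance of $g$ is bounded and $nr_n^2\to\infty$. By (4) and Chebyshev's inequality, the tilted probability of $A_l$ tends to $1$. On $A_l$, the logarithm of the likelihood ratio is at most
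$$nr_n^2\{\tfrac12(1-\varepsilon)+\tfrac14\varepsilon+o(1)\}\le\log\log n$$
for large $l$. Thus $\Pr(A_l)\ge1/(2l\log J)$ eventually, and almost surely infinitely many $A_l$ occur.

It remains to bound the first $n/J$ terms. For a signed coordinate vector $e$, (4) with $2e/\varepsilon$ in place of $\lambda$ gives, for large $l$,
$$\Pr\Big(\sum_{i\le n/J}e^\top g(X_i)\ge\varepsilon nr_n\Big)\le\exp\{-nr_n^2(2-C/(J\varepsilon^2))\}.$$
If $J$ is large enough, this is at most $(\log n)^{-2}$, which is summable in $l$. Hence $\liminf|\xi_n-a_n(\phi_n)|\le C\varepsilon$ almost surely, with $C$ independent of $\varepsilon$. □

We now expand the estimating equation. Fix $K\ge1$ with $|v_\phi|\le K$ on $\mathcal B$; constants may depend on $K$. For $|v|\le K$ and $0<\delta\le1$, define
$$\psi_v(x)=U(x-v)-U(x)+P_1(x)v-\tfrac12T_1(x)[v,v],$$
$$\omega_{v,\delta}(x)=\delta(1+|x|)^{-3}+\min(1,\delta/|x-v|)\,1\{|x|\le2K\}.$$
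By homogeneity,
$$U(x-tv)=U(x)-tP_t(x)v+\tfrac12T_1(x/t)[v,v]+\psi_v(x/t).\tag{5}$$
Use Taylor's formula on $|x|>2K$, and the inequality $|U(x)-U(y)|\le2|x-y|/|y|$ on $|x|\le 2K$. For $|v|,|v'|\le K$ with $|v-v'|\le\delta$, they give
$$|\psi_v(x)|\le C(1+|x|)^{-3},\qquad|\psi_{v'}-\psi_v|\le C\omega_{v,\delta}.\tag{6}$$
Moreover, uniformly in $v$ and $\delta$,
$$E\omega_{v,\delta}(S/t)\le t^2\{C\delta+o(1)\}.\tag{7}$$
Under (a), this follows from (1) and the local integrability of $1/|x|$. Under (b), it follows from $\omega_{v,\delta}(S/t)\le Cw_t^3$.

Put
$$G(\theta)=EU(S-\theta),\qquad\Delta_r(v)=r^{-2}\{G(rv)+rDv\},\qquad M_t(\phi)=E[\phi\,\pi P_t].$$

**LEMMA 5.4.** *Uniformly for $|v|,|v'|\le K$, $\phi\in\mathcal B$ and $r\le t\le2r$, as $r\to0$,*
$$\Delta_r(v)=\tfrac12\tau(r)[v,v]+O(1),\qquad|\Delta_r(v)-\Delta_r(v')|\le C\rho(r)|v-v'|+o(1),\tag{8}$$
$$DQ_r(\phi)=\Delta_r(v_\phi)-M_t(\phi)v_\phi+o(\rho(r)).\tag{9}$$
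*Also, $C^{-1}\rho(r)\le1+\kappa(r)\le C\rho(r)$ for small $r$.*

PROOF. Taking expectations in (5) gives
$$\Delta_r(v)=\tfrac12\tau(r)[v,v]+r^{-2}E\psi_v(S/r)+r^{-1}E[(P-P_r)(S)]v.\tag{10}$$
So (8) follows from (1), (6) and (7). Since $mE[\phi U(S)]=Dv_\phi$,
$$DQ_r(\phi)=\Delta_r(v_\phi)+mr^{-1}E[\phi\{U(S-rv_\phi)-U(S)\}].$$
By (5) and (6), the expression in braces differs from $-rP_t(S)v_\phi$ by at most $Cw_t^2$. Conditioning on $X_1$ and using the Cauchy–Schwarz inequality and (3), we obtain (9). The upper bound on $\kappa$ is now immediate.

For the lower bound, put
$$\beta=1+\sup_{\phi\in\mathcal B}|\tfrac12\tau(r)[v_\phi,v_\phi]-M_r(\phi)v_\phi|.$$
By (8) and (9), $\beta\le C\{1+\kappa(r)\}+o(\rho(r))$. It is therefore enough to show that $\rho(r)\le C\beta$.

Let $\mathcal B_0$ consist of the members of $\mathcal B$ that are linear combinations of the coordinates of $\pi U$. They are uniformly bounded, so $|M_r(\chi)|\le C$ for $\chi\in\mathcal B_0$. By Lemma 5.2, the vectors $v_\chi$, $\chi\in\mathcal B_0$, cover a ball around $0$. Since $\tau(r)$ is symmetric, this gives $|\tau(r)|\le C\beta$. Hence $|M_r(\phi)v_\phi|\le C\beta$ on $\mathcal B$. Apply this to $(\phi\pm\chi)/2$, with $\chi\in\mathcal B_0$, and subtract:
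$$|M_r(\phi)v_\chi+M_r(\chi)v_\phi|\le C\beta.$$
It follows that $|M_r(\phi)|\le C\beta$ on $\mathcal B$. Taking the supremum over $\phi$ in each entry gives $\sigma(r)\le C\beta$. □

Write $G_n(\theta)=\mathbb U_nU(\cdot-\theta)$ and $\rho_n=\rho(r_n)$. By (2), $r_n\rho_n\to0$.

**PROPOSITION 5.5.** *Almost surely, uniformly for $|\theta|\le Kr_n$,*
$$G_n(\theta)=D(L_n-\theta)+r_n^2\Delta_{r_n}(\theta/r_n)-(\mathbb V_nP_{t_n})\theta+o(r_n^2\rho_n).\tag{11}$$

PROOF. Let $\psi$ be any fixed function with $|\psi(x)|\le C(1+|x|)^{-2}$. By (1) and (3), the kernels $k_t=\psi(\cdot/t)/\{t\rho(t)\}$ satisfy $t\sup|k_t|\le C$, $E|k_t(S)|^2\le C$ and $E|\pi k_t|^2\to0$. Lemma 5.3(i) applies and gives
$$\mathbb V_n\psi(\cdot/t_n)=o(r_n^2\rho_n)\quad\text{almost surely.}$$
Use this for $T_1$, and for $\psi_v$ and $\omega_{v,\delta}$ with $v$ in a finite $\delta$-net of the ball of radius $K$. If $|v'-v|\le\delta$, then by (6),
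$$|\mathbb V_n(\psi_{v'}-\psi_v)(\cdot/t_n)|\le C|\mathbb V_n\omega_{v,\delta}(\cdot/t_n)|+CE\omega_{v,\delta}(S/t_n).$$
By (7), on letting $n\to\infty$ and then $\delta\to0$ along a sequence, we get
$$\sup_{|v|\le K}|\mathbb V_n\psi_v(\cdot/t_n)|=o(r_n^2\rho_n).$$
Now apply $\mathbb V_n$ to (5) with $t=t_n$ and $v=\theta/t_n$, and add $G(\theta)$ to both sides. □

PROOF OF THEOREM 3.2 AND COROLLARY 3.3. The first assertion of the theorem is in Lemma 5.4. By (2) and (3), Lemma 5.3 applies to $k_t=(D^{-1}U,\,P_t/\rho(t))$. For these kernels,
$$\xi_n=\Big(\frac{L_n}{r_n},\frac{\mathbb V_nP_{t_n}}{r_n\rho(t_n)}\Big),\qquad a_n(\phi)=\Big(v_\phi,\frac{M_{t_n}(\phi)}{\rho(t_n)}\Big).$$
In particular, almost surely $\limsup|\xi_n|$ is at most a nonrandom constant that does not depend on $K$. By (8) and (11), $G_n(\theta)=D(L_n-\theta)+o(r_n)$ uniformly for $|\theta|\le Kr_n$. If $K$ is large enough, then for large $n$ we have $\theta^\top G_n(\theta)<0$ on the sphere $|\theta|=Kr_n$. Since $-G_n(\theta)$ is a subgradient of the convex function $\mathbb U_n|\cdot-\theta|$, this forces $|\hat\theta_n|\le Kr_n$.

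Almost surely the points $\bar X_\alpha$ are distinct, so at most one of them equals $\hat\theta_n$. As in Chaudhuri (1992, Fact 5.5), the condition for a minimum gives, for $n>m$,
$$|G_n(\hat\theta_n)|\le\binom nm^{-1}\le n^{-1}=o(r_n^2).$$
Substituting $\hat\theta_n$ in (11) yields
$$r_n^{-2}DR_n=\Delta_{r_n}(\hat\theta_n/r_n)-(r_n^{-1}\mathbb V_nP_{t_n})(\hat\theta_n/r_n)+o(\rho_n).$$
Hence $R_n=O(r_n^2\rho_n)$, which together with (2) and the sentence following it proves the corollary.

It also follows that $\hat\theta_n/r_n=L_n/r_n+o(1)$. Comparing the last display with (9) and using (8), we obtain, almost surely and uniformly in $\phi\in\mathcal B$,
$$|r_n^{-2}R_n-Q_{r_n}(\phi)|\le\rho_n\{C|\xi_n-a_n(\phi)|+o(1)\}.\tag{12}$$
Lemma 5.3(i) now shows that $\limsup\{r_n^{-2}|R_n|-\kappa(r_n)\}/\rho_n\le0$. Lemma 5.3(ii), with $\phi_n$ chosen so that $|Q_{r_n}(\phi_n)|\ge\kappa(r_n)-1/n$, gives the opposite inequality. Since $\rho_n$ is comparable to $1+\kappa(r_n)$, the theorem follows. □

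For Theorem 3.4, put
$$F_1(y)=EU(y+W),\qquad F_2(y)=EP(y+W),\qquad u(y)=E|y+W|^{-1}.$$
Then $\operatorname{tr}F_2=(d-1)u$. Since $P$ is locally integrable and is the weak derivative of $U$, the weak derivative of $F_1$ is $F_2$.

**LEMMA 5.6.** *Under (I) or (II), Assumption 3.1 holds and $\pi P_r\to\pi P$ in mean square. The function $F_2$ has a locally integrable weak derivative $F_3$, and $E(T_r(S)\mid X_1)\to F_3(Y_1)$ in mean. Consequently $\tau(r)\to\tau_*=EF_3(Y_1)$. Finally, $\Delta_r(v)\to\frac12\tau_*[v,v]$ uniformly for bounded $v$.*

PROOF. Under (I), we have $E|S|^{-2}<\infty$. Since $d\ge3$, $T$ is locally integrable and is the weak derivative of $P$, so we may take $F_3(y)=ET(y+W)$. The assertions follow by dominated convergence; in particular, the last two terms of (10) tend to $0$.

Under (II), let $f_Y$ and $f_W$ be the densities of $Y_1$ and $W$. Young's inequality gives $f_W\in L^m$. Since $f_Y$ lies in the dual space $L^{m/(m-1)}$, the density $h=f_Y*f_W$ is bounded.

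The function $|x|^{-1}1\{|x|\le1\}$ belongs to $L^s$ for every $s<2$. Young's inequality with $1/s=1-1/(2m)$ shows that $u\le1+u_0$ for some $u_0\in L^{2m}$. By Hölder's inequality, $Eu(Y_1)^2<\infty$. Dominated convergence then gives $\pi P_r\to\pi P$ in mean square.

The kernel $T$ is odd, smooth away from $0$, and homogeneous of degree $-2$ on $\mathbb R^2$. By the Calderón–Zygmund theorem [Stein (1970), Chapter II, Theorem 3], truncated convolutions of such a kernel with a function in $L^p$, $1<p<\infty$, converge in $L^p$. Hence $\int T_r(\cdot+w)f_W(w)\,dw$ converges in $L^m$ to a function $F_3$. By Hölder's inequality, $E(T_r(S)\mid X_1)\to F_3(Y_1)$ in mean.

The distributional derivative of $P$ is the principal value of $T$: the boundary term on a small circle tends to zero because $P$ is even and the normal is odd. Thus $F_3$ is the weak derivative of $F_2$. The second distributional derivative of $G(\theta)=\int F_1(y-\theta)f_Y(y)\,dy$ is therefore $\int F_3(y-\theta)f_Y(y)\,dy$. This is continuous, because translation is continuous in $L^m$. So $G$ is twice continuously differentiable, with second derivative $\tau_*$ at $0$. Its first derivative at $0$ is $-D$, by (2) and (8). Taylor's formula completes the proof. □

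The next proof ends with a dilation identity of the kind used in Pohozaev's nonexistence argument for elliptic equations.

**PROPOSITION 5.7.** *Under (I) or (II), $Q$ is not identically zero on $\mathcal B$.*

PROOF. Suppose that it is. Put $A(\phi)=M(\phi)-\frac12\tau_*[v_\phi]$, a symmetric matrix that is linear in $\phi$. By homogeneity, $A(\phi)v_\phi=0$ for every centered square integrable $\phi$. The trilinear form
$$(\phi,\chi,\eta)\mapsto v_\eta^\top A(\phi)v_\chi$$
is then antisymmetric in its first two arguments and symmetric in its last two. Such a form vanishes. Since $\phi\mapsto v_\phi$ is onto $\mathbb R^d$, we have $A(\phi)=0$ for all $\phi$. This means that
$$F_2(y)=D+\tfrac12\tau_*[D^{-1}F_1(y)]\tag{13}$$
for almost every $y$ at which the density of $Y_1$ is positive.

The weak gradient of a $W^{1,1}_{\rm loc}$ function vanishes almost everywhere on its zero set [Gilbarg and Trudinger (1983), Lemma 7.7]. We may therefore differentiate (13), obtaining for every vector $e$
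$$F_3(Y_1)[e]=\tfrac12\tau_*[D^{-1}F_2(Y_1)e]\quad\text{almost surely.}$$
Taking expectations gives $\tau_*[e]=\frac12\tau_*[e]$, so $\tau_*=0$. Consequently, almost surely,
$$F_3(Y_1)=0,\qquad u(Y_1)=c_0:=E|S|^{-1}>0.\tag{14}$$

Let $\Pi_\ell$ be the nearest point projection onto the ball of radius $\ell$ about $0$, and put
$$\zeta_\ell=T(S)\Big[\sum_{i\le m}\Pi_\ell(Y_i)\Big].$$
We claim that, for all large $\ell$, the variables $|\zeta_\ell|$ are bounded by one integrable variable. Granting this, exchangeability, Lemma 5.6 and (14) give
$$E\zeta_\ell=\lim_{r\to0}mE\{T_r(S)[\Pi_\ell(Y_1)]\}=mE\{F_3(Y_1)[\Pi_\ell(Y_1)]\}=0.$$
But $\zeta_\ell\to T(S)[S]=-P(S)$ as $\ell\to\infty$. Hence $D=0$, a contradiction. We prove the claim in three cases.

*Case 1: $m\le2$.* The map $\Pi_\ell$ is odd and 1-Lipschitz. So $|\sum_{i\le m}\Pi_\ell(Y_i)|\le|S|$, and $|\zeta_\ell|\le C/|S|$.

*Case 2: $m\ge3$ under (II).* Here $m/(m-1)<2$, so Hölder's inequality gives, for every $s>0$,
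$$u(y)\le s^{-1}+C_s\Big(\int_{|y+w|\le s}f_W(w)^m\,dw\Big)^{1/m}.$$
Thus $u(y)\to0$ as $|y|\to\infty$. By (14), $Y_1$ is bounded, and $\zeta_\ell=-P(S)$ for large $\ell$.

*Case 3: $m\ge3$ under (I).* Here $E|S|^{-5/2}<\infty$. Let $p(s)=\Pr(|Y_1|>s)$. If $|Y_1|>ms$, then either $|S|>s$ or $|Y_i|>s$ for some $2\le i\le m$. By (14) and Hölder's inequality,
$$c_0\,p(ms)=E[|S|^{-1};|Y_1|>ms]\le s^{-1}p(ms)+C\{p(ms)p(s)\}^{3/5}.$$
For $s\ge2/c_0$, this gives $p(ms)\le Cp(s)^{3/2}$. Hence $p(ms)\le m^{-6}p(s)$ for all large $s$, and $E|Y_1|^5<\infty$. By Hölder's inequality again, the bound $|\zeta_\ell|\le C|S|^{-2}\sum_{i\le m}|Y_i|$ is integrable. □

PROOF OF THEOREM 3.4. By Lemma 5.6 and (9), $\rho(r)$ is bounded and $Q_r\to Q$ uniformly on $\mathcal B$. The set $Q(\mathcal B)$ is compact, being a continuous image of the ellipsoid $\{(v_\phi,M(\phi)):\phi\in\mathcal B\}$. By (12) and Lemma 5.3(i), the distance from $r_n^{-2}R_n$ to $Q(\mathcal B)$ tends to $0$ almost surely. By Lemma 5.3(ii) with constant sequences, every point of a countable dense subset of $Q(\mathcal B)$ is almost surely a limit point. Together with Proposition 5.7, this proves the almost sure assertions.

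For the weak limit, take $t=n^{-1/2}$. If $|\psi(x)|\le C(1+|x|)^{-2}$, then Fact 5.1, (1) and (3) give
$$E|\mathbb V_n\psi(\cdot/t)|^2\le n^{-1}o(t^2)+Cn^{-2}t^2=o(n^{-2}).$$
The net argument in Proposition 5.5 and Lemma 5.6 therefore yield, for each $K$ and uniformly for $|\theta|\le Kt$,
$$G_n(\theta)=D(L_n-\theta)+\tfrac12\tau_*[\theta,\theta]-(\mathbb V_nP_t)\theta+o_p(n^{-1}).\tag{15}$$
By Fact 5.1, (2), Lemma 5.6 and the central limit theorem, $\sqrt n(L_n,\mathbb V_nP_t)$ converges weakly to $(V,N)$. The convexity argument used for Theorem 3.2 gives $\hat\theta_n=O_p(n^{-1/2})$.

If $m\ge2$, then $|G_n(\hat\theta_n)|\le\binom nm^{-1}=o(n^{-1})$. If $m=1$, then $d\ge3$ and
$$\Pr\Big(\min_{i\le n}|X_i|\le Kt\Big)\le Cnt^d\to0.$$
So, with probability tending to $1$, $\hat\theta_n$ is not a data point and $G_n(\hat\theta_n)=0$. In both cases, (15) gives first $R_n=O_p(n^{-1})$ and then
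$$DR_n=\tfrac12\tau_*[L_n,L_n]-(\mathbb V_nP_t)L_n+o_p(n^{-1}).$$
This proves the weak convergence. The support of $(V,N)$ is the linear span of the pairs $(v_\phi,M(\phi))$. By Proposition 5.7, the limit is a nonzero homogeneous quadratic function on that space, so it is nondegenerate. □

PROOF OF THEOREM 3.5. With probability $1/3$, let $X_1$ have two independent gamma coordinates with shape $1/m$ and scale $1$. With probability $2/3$, let it be normal with mean $(a,a)$ and identity covariance. The density $f$ has the stated integrability. We have $h=h_0+h_1$, where
$$h_0(x)=3^{-m}m^2\exp\{-m(x_1+x_2)\}\,1\{x_1>0,\ x_2>0\}$$
comes from $m$ gamma summands. The remaining part $h_1$ is a convolution with a normal density, and so it is bounded and Lipschitz. Thus $h$ is bounded.

By symmetry in the two coordinates, $EU(S)$ is a multiple of $e=(1,1)/\sqrt2$. The number $e^\top EU(S)$ is continuous in $a$. As $a\to\pm\infty$, it tends to $3^{-m}b\pm(1-3^{-m})$ for some $|b|\le1$. It therefore vanishes for some $a$. For this $a$, the spatial median of $S$ is $0$.

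Since $T$ is odd and $h_1$ is Lipschitz and integrable, $\int T_rh_1=O(1)$. Polar coordinates applied to $\int T_rh_0$ give
$$\tau(r)=3^{-m}m^2\tau_0\log(1/r)+O(1),\qquad\tau_0=\int_0^{\pi/2}T(\cos s,\sin s)\,ds.$$
The trace of $T(x)[e]$ is $-e^\top x/|x|^3$, which is negative in the first quadrant. Hence $\tau_0\ne0$. By (2), $\sigma(r)=o(\log(1/r))$. So (8) and (9) imply
$$\frac{\kappa(r)}{\log(1/r)}\to c:=\tfrac12\,3^{-m}m^2\max_{\phi\in\mathcal B}|D^{-1}\tau_0[v_\phi,v_\phi]|.$$
This constant is positive, because $\tau_0$ is a nonzero symmetric array and the $v_\phi$ cover a ball. Finally, $2\kappa(r_n)\sim c\log n$, and Theorem 3.2 gives the result. □
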